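# The Optimal Margin for Gradient Flow on Overparametrized Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a single-hidden-layer linear network reaches a global minimum whenever the Frobenius norm of the initial error is below the least singular value of the target, however imbalanced the layers are. We determine how far this margin condition can be relaxed. Let $\kappa$ be the condition number of the input covariance and let $\eta=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. First, we show that the Frobenius norm can be replaced by $(\sigma_1^2+\eta\sum_{i\ge2}\sigma_i^2)^{1/2}$, where the $\sigma_i$ are the singular values of the error. Second, we show that this norm is optimal. For every $\kappa$ and every list of singular values that strictly violates the new condition, we construct a trajectory that starts with an error spectrum arbitrarily close to that list and converges to a saddle. Thus a spectral-norm margin suffices for whitened data, whereas for every $\kappa>1$ training can fail from an error of arbitrarily small spectral norm. Finally, we show that with three or more layers the Frobenius norm is optimal even for whitened data.

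## 1 Introduction

The training loss of a linear network is nonconvex, and gradient flow can stop at a saddle. Convergence guarantees therefore restrict the initialization. A common restriction is a *margin*: the initial error $E(0)$ must be small compared with the least singular value of the target $Y$. Arora et al. (2019) introduced it for nearly balanced layers. Min, Tarmoun, Vidal and Mallada (2021) proved that, with one hidden layer, the condition

$$\|E(0)\|_F<\sigma_{\min}(Y)\tag{1}$$

gives exponential convergence for all data and every imbalance.

Their proof uses (1) to keep the end-to-end matrix away from rank-deficient matrices. A bound on the spectral norm of the error throughout training would serve equally well. The Frobenius norm appears because it is known to decrease. The two norms can differ by the square root of the dimension, so (1) could be very conservative. The obvious counterexample does not settle the matter: the saddle of lowest loss has an error of rank one, on which the two norms agree.

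This paper finds the best norm that can be used in (1). It depends on the condition number $\kappa$ of the input covariance:

$$\|E\|_{[\kappa]}^2:=(1-\eta)\|E\|_2^2+\eta\|E\|_F^2,\qquad \eta:=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .\tag{2}$$

The reason is that training on anisotropic data can concentrate the error. Up to a fraction $\eta$ of the squared error removed from the smaller singular values can reappear in the largest one, and no more.

Our contributions are as follows.

1. In Section 3, we show that $\|E(t)\|_{[\kappa]}$ never increases. The convergence theorem of Min et al. (2021) therefore holds with this norm in place of the Frobenius norm.
2. In Section 4, we construct matching examples for every $\kappa$ and every error spectrum. A unitarily invariant norm gives a valid margin condition if and only if it dominates $\|\cdot\|_{[\kappa]}$. In dimension $d$, the safe radius in spectral norm is $\sigma_{\min}(Y)$ for $\kappa=1$, and is of order $\sigma_{\min}(Y)/\sqrt d$ for each fixed $\kappa>1$.
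3. In Section 5, we show that for deeper networks the norm in (1) cannot be improved, even when $\kappa=1$.

### 1.1 Other Related Work

**Margin conditions.** Arora et al. (2019) treat gradient descent at any depth, for whitened data and nearly balanced layers. They also give two failure examples. One has a margin but a step size that is too large for its weights. The other, adapted from Bartlett et al. (2018), has no margin. The analysis by imbalance and margin was extended to more layers by Min, Vidal and Mallada (2023), and to gradient descent with general losses by Xu et al. (2025). These works measure the margin through the loss or the Frobenius norm. We know of no earlier result on whether that choice is necessary. Table 1 summarizes the answer.

| Setting | Previously used norm | Optimal norm (this paper) |
|---|---|---|
| Two layers, $\kappa=1$ | Frobenius | spectral |
| Two layers, $\kappa>1$ | Frobenius | the norm (2) |
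| Three or more layers, $\kappa=1$ | Frobenius | Frobenius |

*Table 1: Norms in which a margin guarantees convergence for every imbalance.*

**Imbalance conditions.** The other sufficient condition of Min et al. (2021) is a gap in the spectrum of the imbalance matrix. Zhang and Peyré (2026) develop such a condition for Polyak–Łojasiewicz losses. Al Mamun et al. (2026) prove that the imbalance bound of Min, Vidal and Mallada (2023) is optimal when the imbalances change sign at most once. Their extremal problem is posed at a single point of parameter space. The margin question concerns whole trajectories, since the relevant initial points are not critical.

**Borrowed tools.** The inequality in Section 3.3 is a case of Strang's (1962) criterion for positivity of $AB+BA$. The reduced flow of Section 2.2 comes from variable projection (Golub and Pereyra, 1973) and is a preconditioned subspace flow of Oja's type (Oja, 1989). Its critical points were described by Baldi and Hornik (1989). Lemmas 7 and 8 are variants of classical results on slowly varying and singularly perturbed systems (Coppel, 1978; Fenichel, 1979). We prove them in the form needed here.

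### 1.2 Notation

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order and padded with zeros. For $A\in\mathbb R^{r\times m}$, we put $\sigma_{\min}(A)=\sigma_{\min\{r,m\}}(A)$. The spectral, Frobenius and Schatten norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{S_p}$. For a vector $s$, we write $|s|$ for its Euclidean norm and $\|s\|_{[\kappa]}$ for $\|\mathrm{diag}(s)\|_{[\kappa]}$. The column space of $A$ is $\mathrm{col}\,A$, and $\Pi_A$ is the orthogonal projection onto $(\mathrm{col}\,A)^\perp$. The symbol $\oplus$ denotes block-diagonal matrices and orthogonal sums. Vectors are padded with zeros when coordinates are added.

## 2 Problem Setup

Consider least-squares regression with a single-hidden-layer linear network, $m$ outputs and a data matrix of rank $r$. As in Min et al. (2021), passing to the singular vectors of the data matrix reduces the excess loss to

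$$\mathcal L(U,V)=\tfrac12\|E\|_F^2,\qquad E=Y-\Sigma^{1/2}UV^T .$$

Here $\Sigma\succ0$ is the $r\times r$ input covariance on the span of the data, and $Y\in\mathbb R^{r\times m}$ is the projected target. The weights are $U\in\mathbb R^{r\times h}$ and $V\in\mathbb R^{m\times h}$, with $h\ge\min\{r,m\}$. Every pair $(\Sigma,Y)$ arises in this way, up to a rotation, from the data matrix $[\Sigma^{1/2}\ 0]$. We put $\kappa=\lambda_1(\Sigma)/\lambda_r(\Sigma)$.

### 2.1 Reparametrization and the Known Rate Bound

With $Z=\Sigma^{1/2}U$, gradient flow in $(U,V)$ becomes

$$\dot Z=\Sigma EV,\qquad \dot V=E^TZ,\qquad E=Y-ZV^T.\tag{3}$$

The imbalance $D=U^TU-V^TV$ is conserved. Writing $x_+=\max\{x,0\}$, define

$$\Delta_+=\lambda_1(D)_+-\lambda_r(D)_+,\qquad \Delta_-=\lambda_1(-D)_+-\lambda_m(-D)_+,\qquad \underline\Delta=\lambda_r(D)_++\lambda_m(-D)_+,$$

$$\varphi(x,y)=\sqrt{(\Delta_++\underline\Delta)^2+4x^2}-\Delta_++\sqrt{(\Delta_-+\underline\Delta)^2+4y^2}-\Delta_- .$$

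The bound of Min et al. (2021) on the instantaneous rate states that, along (3),

$$-\dot{\mathcal L}\ge\lambda_r(\Sigma)\,\varphi\big(\sigma_m(UV^T),\sigma_r(UV^T)\big)\,\mathcal L .\tag{4}$$

### 2.2 The Reduced Flow

Our examples have a large first layer and a small second layer, so $V$ adapts much faster than $Z$. For $Z$ of full column rank, the best second layer is $V_Z=Y^TZ(Z^TZ)^{-1}$, and it leaves the error $E_Z=\Pi_ZY$. For $C\succeq0$, let

$$f_C(Z)=\tfrac12\mathrm{tr}(\Pi_ZC),\qquad\text{so that}\qquad \nabla f_C(Z)=-\Pi_ZCZ(Z^TZ)^{-1}.$$

Given a diagonal matrix $M\succeq0$ of *rates*, one for each hidden unit, the *reduced flow* is

$$\dot Z=\Sigma E_ZV_ZM=-\Sigma\,\nabla f_C(Z)\,M,\qquad C=YY^T.\tag{5}$$

We use three elementary facts.

**(F1)** Fixing some columns amounts to projecting them out: $f_C([Z,B])=f_{\Pi_ZC\Pi_Z}(\Pi_ZB)$.

**(F2)** The function $f_C$ depends only on $\mathrm{col}\,Z$, and $Z$ is critical exactly when $\mathrm{col}\,Z$ is $C$-invariant. In that case, take orthonormal eigenbases $z_i$ of $\mathrm{col}\,Z$ and $z'_j$ of its complement, with eigenvalues $c_i$ and $c'_j$. On the span of the vectors $z_i+\sum_jx_{ji}z'_j$,

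$$f_C=\text{const}+\tfrac12\sum_{i,j}(c_i-c'_j)\,x_{ji}^2+O(|x|^3).\tag{6}$$

The null directions of (6) are the tangent directions of the set of invariant subspaces. Hence $f_C$ is a Morse–Bott function.

**(F3)** The Jacobian of (5) is minus the product of the positive semidefinite operator $\Theta\mapsto\Sigma\Theta M$ with the Hessian of $f_C$. Its eigenvalues are therefore real. By Sylvester's law of inertia, the number of negative ones equals the number of positive eigenvalues of the Hessian with respect to the columns that have positive rate.

## 3 Margin Analysis for Single-Hidden-Layer Linear Networks

### 3.1 Warm-up: One Hidden Unit

The constant $\eta$ already appears with one unit in three dimensions. Let $\kappa>1$ and $a>b\ge0$. Put $g=(a^2-b^2)/2$, $J=\mathrm{diag}(1,-1,0)$, and

$$\Sigma_\kappa=\frac12\begin{bmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{bmatrix},\qquad C=\mathrm{diag}\Big(a^2,\,b^2,\,\frac{a^2+b^2}2\Big)=\frac{a^2+b^2}2I+gJ .$$

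The eigenvalues of $\Sigma_\kappa$ are $1$ and $\kappa$. With covariance $\Sigma_\kappa\oplus1$ and rate one, the reduced flow is

$$\dot z=g\,(\Sigma_\kappa\oplus1)\,\Pi_zJz/|z|^2 .\tag{7}$$

Its orbits do not depend on $a$ and $b$. The point $z_*=(0,0,1)$ is an equilibrium, at which the error has singular values $a$ and $b$.

The linearization at $z_*$ is $g(\Sigma_\kappa\oplus1)J$. It has eigenvalues $0$ and $\pm g\sqrt\kappa$, and the negative one has eigenvector $(\sqrt\eta,1,0)$. By the stable manifold theorem, there is a smooth curve

$$z(\rho)=z_*+\rho\,(\sqrt\eta,1,0)+O(\rho^2),$$

depending only on $\kappa$, whose points converge exponentially to $z_*$.

The compression of $J$ to $z^\perp$ has trace $(z_2^2-z_1^2)/|z|^2$ and determinant $-z_3^2/|z|^2$. Hence the compression of $C$ to $z(\rho)^\perp$ has eigenvalues

$$a^2-g\,\alpha(\rho)\quad\text{and}\quad b^2+g\,\beta(\rho),\qquad \alpha(\rho)=\eta\rho^2+O(\rho^3),\quad \beta(\rho)=\rho^2+O(\rho^3),\tag{8}$$

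where $\alpha$ and $\beta$ are continuous and depend only on $\kappa$. These are the squared singular values of the error at $z(\rho)$. During training the smaller one loses $g\beta$, and the larger one *gains* about $\eta g\beta$.

### 3.2 Main Results

No network converts small errors into a large one more efficiently than this example does.

**Proposition 1 (A decreasing norm).** *Along every solution of (3), $\|E(t)\|_{[\kappa]}$ is nonincreasing.*

**Theorem 2 (Improved margin).** *Let $\mu_i=(\sigma_i(Y)-\|E(0)\|_{[\kappa]})_+/\sqrt{\lambda_1(\Sigma)}$. Every solution of (3) satisfies*

$$\mathcal L(t)\le\exp\big(-\lambda_r(\Sigma)\,\varphi(\mu_m,\mu_r)\,t\big)\,\mathcal L(0),\qquad t\ge0 .$$

*In particular, the loss tends to zero exponentially whenever $\|E(0)\|_{[\kappa]}<\sigma_{\min}(Y)$.*

The convergence theorem of Min et al. (2021) is this statement with $\|E(0)\|_F$ in the definition of $\mu_i$. The improvement is large in high-dimensional regression. For $N$ standard Gaussian samples in dimension $n\gg N$, the singular values of the data matrix lie within $\sqrt N+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). On this event, $\eta\le(\sqrt N+t)^2/n$.

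Our main result is the converse. Its proof occupies Section 4.

**Theorem 3 (Optimality).** *Let $\kappa\ge1$, let $s_1\ge\dots\ge s_\ell\ge0$, and let $0<\sigma<\|s\|_{[\kappa]}<\Lambda$. For every $\varepsilon>0$ there are a covariance with condition number $\kappa$, a target $Y\in\mathbb R^{r\times m}$ with $r\ge m$ and singular values $\Lambda,\dots,\Lambda,\sigma$, and an initialization of width $h\ge m$, such that:*

1. *$\sum_i|\sigma_i(E(0))-s_i|<\varepsilon$, where $s_i=0$ for $i>\ell$;*
2. *gradient flow converges exponentially to a critical point with $\mathcal L=\sigma^2/2$.*

*Moreover $r,m,h\le K_0\ell$, where $K_0$ depends only on $\kappa$ and $\sigma/\|s\|_{[\kappa]}$.*

Both $\sigma$ and $\Lambda$ can be close to $\|s\|_{[\kappa]}$, so failure does not require an ill-conditioned target.

In the next corollary, a unitarily invariant norm is given in all dimensions by one symmetric gauge function of the singular values.

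**Corollary 4 (The best margin norm).** *Let $\|\cdot\|$ be a unitarily invariant norm. The condition $\|E(0)\|<\sigma_{\min}(Y)$ implies $\mathcal L(t)\to0$ for all problems with condition number $\kappa$ if and only if $\|\cdot\|\ge\|\cdot\|_{[\kappa]}$.*

*Proof.* Sufficiency is Theorem 2. If $\|\mathrm{diag}(s)\|<\|s\|_{[\kappa]}$ for some $s$, apply Theorem 3 with $\sigma$ strictly between these numbers and $\varepsilon$ small. ∎

**Corollary 5 (Any anisotropy rules out a spectral margin).** *Fix $\kappa>1$ and $2<p\le\infty$. For all large $d$ there is a problem with condition number $\kappa$, with $r,m,h\le d$, $\sigma_{\min}(Y)=1$ and $\|Y\|_2\le3$, and an initialization with*

$$\|E(0)\|_{S_p}\le K_\kappa\, d^{1/p-1/2},$$

*from which $\mathcal L(t)\to1/2$. The constant $K_\kappa$ depends only on $\kappa$.*

*Proof.* Take $\sigma=1$, $\Lambda=3$ and $s_i=2(1+\eta(\ell-1))^{-1/2}\le2(\eta\ell)^{-1/2}$ for $i\le\ell$. Then $\|s\|_{[\kappa]}=2$, so $K_0$ depends only on $\kappa$. Choose $\ell=\lfloor d/K_0\rfloor$ and $\varepsilon$ small. ∎

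The exponent is sharp, because $\|E(0)\|_{S_p}<d^{1/p-1/2}$ implies (1).

**Remark 6.** For a fixed problem, the failing initializations form a null set (Bah et al., 2022). However, by continuous dependence, for every $T$ an open set of initializations near the one in Theorem 3 has $\mathcal L(T)>\sigma^2/4$. Discarding a null set therefore does not restore a uniform bound on the training time.

### 3.3 Proof of the Convergence Guarantee

*Proof of Proposition 1.* For a unit vector $x$, let $Q_x=\eta I+(1-\eta)xx^T$. We first show that

$$z^TQ_x\Sigma z\ge0\qquad\text{for all }z.\tag{9}$$

Let $\phi$ be the angle between $z\neq 0$ and $\Sigma z$. The Kantorovich inequality gives

$$\cos\phi\ge\frac{2\sqrt\kappa}{1+\kappa}=\frac{1-\eta}{1+\eta}.$$

The eigenvalues of the symmetric part of $z(\Sigma z)^T$ are at least $\frac12|z||\Sigma z|(\cos\phi-1)$. This number is therefore a lower bound for $(x^Tz)(x^T\Sigma z)$, and

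$$z^TQ_x\Sigma z\ge\tfrac12|z||\Sigma z|\big((1+\eta)\cos\phi-(1-\eta)\big)\ge0 .$$

Now $\|E\|_{[\kappa]}^2=\max_{|x|=1}\mathrm{tr}(E^TQ_xE)$ is locally Lipschitz in $t$. At a time when it is differentiable, its derivative equals that of $\mathrm{tr}(E^TQ_xE)$, with $x$ fixed at a top left singular vector of $E$. By (3), $\dot E=-\Sigma EVV^T-ZZ^TE$. Hence

$$\tfrac12\tfrac{d}{dt}\|E\|_{[\kappa]}^2=-\mathrm{tr}\big((EV)^TQ_x\Sigma\,(EV)\big)-\mathrm{tr}\big(ZZ^TEE^TQ_x\big).$$

The first trace is nonnegative by (9), applied to the columns of $EV$. The second is nonnegative because $EE^TQ_x=\eta EE^T+(1-\eta)\|E\|_2^2\,xx^T\succeq0$. ∎

*Proof of Theorem 2.* Proposition 1 gives $\|E(t)\|_2\le\|E(t)\|_{[\kappa]}\le\|E(0)\|_{[\kappa]}$. By Weyl's inequality, $\sigma_i(UV^T)\ge\mu_i$ at all times. Insert this into (4), use that $\varphi$ is nondecreasing in both arguments, and integrate. ∎

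## 4 Construction of Failing Initializations

To prove Theorem 3, we must repeat the small transfer of Section 3.1 many times in one network, with a target that has no small singular values. We build the trajectory backward in time.

We start at a saddle with error $\sigma$. At each step we add coordinates and hidden units that are much faster than the existing ones. In forward time, the new units first bring the error to the starting point of the previous step. They then stay at an equilibrium while the older units move. That equilibrium is unstable, so the initialization must be corrected to keep them there.

### 4.1 Two Perturbation Lemmas

The first lemma supplies this correction. The second returns from the reduced flow to gradient flow. Both are proved in Appendix A.

**Lemma 7 (Gluing).** *Let $F_n$ and $F$ be smooth vector fields on an open set, with $F_n\to F$ in $C^1$ on compact subsets. Let $K$ be a compact subset on which $DF$ has only real eigenvalues and a constant number of negative ones. Let $p_n:[0,\infty)\to K$ be trajectories of $F_n$ with $p_n(0)=p_0$ and $\sup_t|\dot p_n(t)|\to0$. Suppose a trajectory $\zeta$ of $F$ converges exponentially to $p_0$.*

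*Then for large $n$ there are trajectories $\zeta_n$ of $F_n$ such that $\zeta_n(t)-p_n(t)$ decays exponentially in $t$, and $\zeta_n(0)\to\zeta(0)$.*

**Lemma 8 (Lifting).** *Let $\bar Z(t)$ solve (5) with $M\succ0$ and converge exponentially to a matrix $Z_*$ of full column rank. For every $\varepsilon>0$ there are $\omega>0$ and an exponentially convergent solution of (3) with*

$$\sup_{t\ge0}\|E(t)-E_{\bar Z(\omega t)}\|_F\le\varepsilon,\qquad E(\infty)=E_{Z_*}.$$

*In particular, by Proposition 1, $\|E_{\bar Z(t)}\|_{[\kappa]}$ is nonincreasing.*

### 4.2 Adding Faster Units

Fix $\kappa$, $\sigma$ and $\Lambda$ as in Theorem 3.

**Definition 9.** A *configuration* is a triple $(\Sigma,Y,Z)$ in which $\Sigma$ has extreme eigenvalues $1$ and $\kappa$, $Y^TY=\mathrm{diag}(\sigma^2,\Lambda^2,\dots,\Lambda^2)$, and $Z$ has full column rank. We write $G=E_ZE_Z^T$.

- It is *trapped* if, for some diagonal $M\succ0$, the reduced flow from $Z$ converges exponentially to a full-rank $Z_*$ with $\|E_{Z_*}\|_F=\sigma$.
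- It is *nearly trapped* if it is a limit of trapped configurations with the same dimensions and the same $\Sigma$.
- A *block* is a subspace of $(\mathrm{col}\,Z)^\perp$ that is invariant under both $\Pi_Z\Sigma$ and $G$.

A configuration that is a limit of nearly trapped ones is again nearly trapped.

The basic step takes a block $\mathcal B$, a symmetric $r'\times r'$ matrix $\Sigma'$ with spectrum in $[1,\kappa]$, and a matrix $S\in\mathbb R^{r'\times k}$ of rank $k$ with $\|S\|_2<\Lambda$. On $\mathcal K=\mathcal B\oplus\mathbb R^{r'}$, consider the following flow of $k$ units:

$$\dot A=-\bar\Sigma\,\nabla f_C(A),\qquad \bar\Sigma=(\Pi_Z\Sigma)|_{\mathcal B}\oplus\Sigma',\qquad C=G|_{\mathcal B}\oplus SS^T.\tag{10}$$

The operator $\bar\Sigma$ is a compression of $\Sigma\oplus\Sigma'$, so it is positive definite.

**Lemma 10 (Extension).** *Let $(\Sigma,Y,Z)$ be nearly trapped, with $\|E_Z\|_{[\kappa]}<\Lambda$. Suppose the solution of (10) from $A_0$ converges exponentially to $A_*$ with $\mathrm{col}\,A_*=0\oplus\mathrm{col}\,S$. Define*

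$$Y'=\begin{bmatrix}S\\(\Lambda^2I-S^TS)^{1/2}\end{bmatrix},\qquad \hat A_0=A_*+(\Sigma\oplus\Sigma')\bar\Sigma^{-1}(A_0-A_*),$$

$$\Sigma^+=\Sigma\oplus\Sigma'\oplus I_k,\qquad Y^+=Y\oplus Y',\qquad Z^+=[Z,\hat A_0]\oplus I_k .$$

*Then $(\Sigma^+,Y^+,Z^+)$ is nearly trapped, and*

$$\mathrm{col}\,Z^+=\mathrm{col}\,Z\oplus\mathrm{col}\,A_0\oplus\mathbb R^k,\qquad G^+=\Pi_{A_0}(G\oplus SS^T)\Pi_{A_0}\oplus0 .\tag{11}$$

By (11), the error changes only on $\mathcal K$. The last $k$ rows and units have two purposes. They raise the new singular values of the target to $\Lambda$. They also keep the number of stable directions of the new units constant when the older error later grows past the singular values of $S$.

The transfer in Section 3.1 needs two singular vectors of the error in a particular position relative to the covariance. The next lemma moves them there without changing any singular value.

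**Lemma 11 (Relocation).** *Let $(\Sigma,Y,Z)$ be nearly trapped, with $\|E_Z\|_{[\kappa]}<\Lambda$. Let $\mathcal B$ be a two-dimensional block on which $G$ has eigenvalues $a^2>b^2\ge0$. Let $\Sigma'$ be any symmetric $2\times2$ matrix with spectrum in $[1,\kappa]$, and let $S$ consist of the $k$ nonzero columns of $\mathrm{diag}(a,b)$.*

*Then there is a nearly trapped configuration, with $\Sigma^+$ and $Y^+$ as in Lemma 10, for which (11) holds with $\mathrm{col}\,A_0=G\mathcal B$. Thus $G^+$ vanishes on $\mathcal B$, and the new plane $\mathbb R^2$ is a block on which $\Sigma^+=\Sigma'$ and $G^+=\mathrm{diag}(a^2,b^2)$.*

Lemmas 10 and 11 are proved in Appendix B.

### 4.3 Proof of Theorem 3

Call a vector $w\in[0,\infty)^\ell$ *attainable* if $\|w\|_{[\kappa]}<\Lambda$ and some nearly trapped configuration has orthonormal vectors $e_1,\dots,e_\ell\perp\mathrm{col}\,Z$ with

$$\Sigma e_i=e_i,\qquad G=\sum_iw_i^2\,e_ie_i^T .$$

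Any set of the $e_i$ then spans a block. The vector $(\sigma,0,\dots,0)$ is attainable: take $\Sigma=I_\ell\oplus\kappa$, $Y=\sigma e_1$ and $Z=e_{\ell+1}$, which is an equilibrium of (5).

**Lemma 12 (Two moves).** *Let $w$ be attainable.*

*(a) If $w'$ is obtained by increasing one entry of $w$, and $\|w'\|_{[\kappa]}<\Lambda$, then $w'$ is attainable.*

*(b) For $\kappa>1$ and $0<\theta<1$ there is $c_0=c_0(\kappa,\theta)>0$ with the following property. If $0<\tau\le c_0(w_1^2-w_j^2)$, then there is a vector $w'$, differing from $w$ only in entries $1$ and $j$, with*

$$(w'_j)^2=w_j^2+\tau,\qquad (w'_1)^2\le w_1^2-\theta\eta\tau,$$

*which is attainable provided $\|w'\|_{[\kappa]}<\Lambda$.*

*Proof.* (a) Suppose entry $i$ is increased. Take $\mathcal B=\mathrm{span}(e_i)$, $\Sigma'=1$ and a scalar $S\in(w_i',\Lambda)$. For $A=(\sin\phi,\cos\phi)$, the flow (10) reads

$$\dot\phi=-(S^2-w_i^2)\sin\phi\cos\phi .$$

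Every $\phi\in[0,\pi/2)$ converges exponentially to $0$, so Lemma 10 applies. By (11), $e_i$ is replaced by $(\cos\phi,-\sin\phi)$, which is fixed by $\Sigma^+$ and has $G^+$-eigenvalue $w_i^2\cos^2\phi+S^2\sin^2\phi$. Choose $\phi$ so that this equals $(w_i')^2$.

(b) By (8), there is $\rho_0>0$ such that $\beta(\rho_0)>0$, and $\alpha\ge\theta\eta\beta$ and $\alpha+\beta<2$ on $[0,\rho_0]$. Put $c_0=\beta(\rho_0)/2$. With $a=w_1$, $b=w_j$ and $g=(a^2-b^2)/2$, choose $\rho\le\rho_0$ so that $g\beta(\rho)=\tau$. Let $(w_1')^2$ and $(w_j')^2$ be the two numbers in (8). Then $w_1'>w_j'$. We extend the configuration three times.

First, apply Lemma 11 to $\mathrm{span}(e_1,e_j)$ with $\Sigma'=\Sigma_\kappa$.

Second, apply Lemma 10 to the new plane, with $\Sigma'=1$ and $S^2=(a^2+b^2)/2$. The flow (10) is then exactly (7), and we take $A_0=z(\rho)$. Here $\mathcal K=\mathbb R^3$ is invariant under the full covariance. By (11), $\mathcal K\cap z(\rho)^\perp$ is therefore a block of the new configuration. On it, $G^+$ has eigenvalues $(w_1')^2$ and $(w_j')^2$.

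Third, apply Lemma 11 to this block with $\Sigma'=I_2$. This provides the new $e_1$ and $e_j$. By (11), none of the three extensions affects the other $e_i$. ∎

*Proof of Theorem 3.* Let $\theta=\sigma/\|s\|_{[\kappa]}<1$, and start from $w=(\sigma,0,\dots,0)$. We first reach an attainable vector with $w\le s$ in every entry. If $\sigma\le s_1$, which always holds when $\kappa=1$, there is nothing to do.

Otherwise, let $n_0=\lceil1/(c_0(1-\theta))\rceil$. For each $j\ge2$ with $s_j>0$ in turn, apply move (b) $n_0$ times with $\tau=\theta s_j^2/n_0$. Stop as soon as $w_1\le s_1$.

Before stopping, $w_1>s_1\ge s_j$ and $w_j^2\le\theta s_j^2$. Hence $\tau\le c_0(1-\theta)s_j^2\le c_0(w_1^2-w_j^2)$, as move (b) requires. Every vector produced satisfies

$$w_j\le s_j\quad(j\ge2),\qquad w_1^2+\theta\eta\sum_{j\ge2}w_j^2\le\sigma^2 .\tag{12}$$

If $w_1\le s_1$, then $\|w\|_{[\kappa]}\le\|s\|_{[\kappa]}$ by monotonicity. If $w_1>s_1$, then $w_1$ is the largest entry, and (12) gives $\|w\|_{[\kappa]}^2\le\sigma^2/\theta\le\|s\|_{[\kappa]}^2$. In both cases $\|w\|_{[\kappa]}<\Lambda$, so $w$ is attainable.

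If all the moves are carried out, (12) gives

$$w_1^2\le\sigma^2-\theta^2\eta\sum_{j\ge2}s_j^2=\theta^2s_1^2 .$$

So the procedure ends with $w\le s$. At most $\ell$ moves of type (a) now show that $s$ is attainable.

There are therefore trapped configurations, of fixed dimensions, whose error has singular values arbitrarily close to $s$. Lemma 8 turns them into solutions of (3) with properties 1 and 2.

We used at most $(3n_0+1)\ell$ extensions, or at most $\ell$ if move (b) was not needed. Each adds at most four rows, $k\le2$ outputs and $2k$ hidden units. This gives $h\ge m$ and the bound on the dimensions. ∎

## 5 Deeper Linear Networks

A slowly moving extra layer acts as an input covariance whose condition number is set by the initialization. Since $\|\cdot\|_{[\kappa]}\to\|\cdot\|_F$ as $\kappa\to\infty$, this removes the improvement of Theorem 2.

**Theorem 13.** *Let $L\ge3$, and consider gradient flow on $\frac12\|E\|_F^2$ with $E=Y-W_1\cdots W_L$.*

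*(i) If $\|E(0)\|_F<\sigma_{\min}(Y)$, then $E(t)\to0$.*

*(ii) Let $s_1\ge\dots\ge s_\ell\ge0$, $0<\sigma<|s|<\Lambda$ and $\varepsilon>0$. Then properties 1 and 2 of Theorem 3 hold for some target with singular values $\Lambda,\dots,\Lambda,\sigma$ and some initialization whose hidden widths are all at least $m$.*

*Proof.* Part (i) follows from known results. The flow converges to a critical point (Bah et al., 2022). There, the equations for the last and first layers give $P^TE=0$ and $EP^T=0$, where $P=W_1\cdots W_L$. Every nonzero singular value of $E$ is then a singular value of $Y=P+E$. Since $\|E\|_F<\sigma_{\min}(Y)$, we get $E=0$.

For (ii), choose $\kappa$ with $\|s\|_{[\kappa]}>\sigma$. Take $\Sigma$, $Y$ and the trajectory $(U(t),V(t))\to(U_*,V_*)$ from Theorem 3. Substitute

$$W_i=nH_i\quad(i\le L-2),\qquad W_{L-1}=n^{1-L/2}U,\qquad W_L=n^{1-L/2}V^T,$$

with square matrices $H_i$. The product is $H_1\cdots H_{L-2}UV^T$. After rescaling time, gradient flow in the $W_i$ becomes gradient flow with rate $n^{-L}$ in the $H_i$ and rate one in $(U,V)$. Call this vector field $F_n$, and its limit $F$.

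With $H_1=\Sigma^{1/2}$ and the other $H_i$ equal to $I$, the two-layer trajectory is a trajectory of $F$. Its limit is an equilibrium of every $F_n$, because the gradient in each $H_i$ contains the factor $EV_*=0$. The Jacobian of $F$ has real eigenvalues, as in (F3). Lemma 7, with $p_n$ constant, gives the required trajectories. ∎

## 6 Conclusion

For single-hidden-layer linear networks, the best unitarily invariant margin norm is $\|\cdot\|_{[\kappa]}$. It equals the spectral norm for whitened data and tends to the Frobenius norm as the data become ill-conditioned. For deeper networks, the Frobenius norm is already optimal.

Our examples use a very large imbalance, as condition (1) permits, and their dimensions exceed the length of $s$ by a constant factor. We have not determined how much further the margin can be relaxed under a bound on the imbalance, or in a prescribed small dimension.

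## Appendix A. Proofs of Lemmas 7 and 8

For $\gamma>0$, let $\mathcal X_T$ be the Banach space of continuous functions on $[T,\infty)$ with norm $\|y\|=\sup_{t\ge T}e^{\gamma(t-T)}|y(t)|$.

*Proof of Lemma 7.* The ordered eigenvalues of $DF$ are continuous on $K$, and the number of negative ones is constant. Hence there is $\gamma>0$ such that no $DF(q)$ with $q\in K$ has an eigenvalue in $(-2\gamma,0)$. Decrease $\gamma$ so that also $\xi(t):=\zeta(t)-p_0=O(e^{-2\gamma t})$. Put $v_n=\sup_t|\dot p_n(t)|$.

*The linear problem.* Let $P_q$ be the spectral projection of $DF(q)$ for its negative eigenvalues, and define

$$\Gamma_q(t)=\begin{cases}e^{tDF(q)}P_q,&t\ge0,\\-e^{tDF(q)}(I-P_q),&t<0.\end{cases}$$

Write these matrices as integrals of the resolvent over fixed contours, lying in $\{\mathrm{Re}\le-3\gamma/2\}$ and $\{\mathrm{Re}\ge-\gamma/2\}$ respectively. This gives $e^{\gamma t}\|\Gamma_q(t)\|=O(e^{-\gamma|t|/2})$, uniformly for $q\in K$. The operator

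$$(\mathcal P_nb)(t)=\int_T^\infty\Gamma_{p_n(u)}(t-u)\,b(u)\,du$$

is therefore bounded on $\mathcal X_T$, uniformly in $n$ and $T$. Since $\Gamma_q$ jumps by $I$ at zero,

$$\Big(\frac d{dt}-DF(p_n(t))\Big)\mathcal P_nb=b+\int_T^\infty\big[DF(p_n(u))-DF(p_n(t))\big]\Gamma_{p_n(u)}(t-u)\,b(u)\,du .$$

The bracket is $O(v_n|t-u|)$, so the last term has norm $O(v_n)\|b\|$. By a Neumann series, for large $n$ the operator $d/dt-DF(p_n)$ has a right inverse $\mathcal R_n$ on $\mathcal X_T$. Its norm is at most a constant $c_1$ independent of $n$ and $T$.

*The nonlinear problem.* The function $\zeta_n=p_n+\xi+y$ is a trajectory of $F_n$ exactly when

$$\dot y-DF(p_n)y=H_n(y):=F_n(p_n+\xi+y)-F_n(p_n)-F(p_0+\xi)-DF(p_n)y .$$

Fix a small $\rho>0$, and then $T$ with $|\xi|\le\rho$ on $[T,\infty)$. On the ball $\|y\|\le\rho$, the map $H_n$ has Lipschitz constant $O(\rho)+o(1)$. For small $\rho$ and large $n$, this is at most $1/(2c_1)$. Since $F(p_0)=0$,

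$$H_n(0)=\int_0^1\big[DF_n(p_n+u\xi)-DF(p_0+u\xi)\big]\,\xi\,du .$$

Its value at time $t$ has size at most $(o(1)+O(v_nt))\,|\xi(t)|$, so $\|H_n(0)\|\to0$.

For large $n$, the map $\mathcal R_nH_n$ is thus a contraction of the ball, and its fixed point satisfies $\|y_n\|\to0$. The resulting trajectory has $\zeta_n-p_n\in\mathcal X_T$ and $\zeta_n(T)\to\zeta(T)$. By continuous dependence on the fixed interval $[0,T]$, it extends back to time zero, with $\zeta_n(0)\to\zeta(0)$. ∎

*Proof of Lemma 8.* The matrix $\bar ZM^{-1/2}$ has the same error as $\bar Z$ and solves (5) with all rates equal to one. So assume $M=I$. If $(Z,V)$ solves

$$\dot Z=\Sigma EV,\qquad\delta\dot V=E^TZ,\tag{13}$$

then $(\delta^{-1/4}Z(\sqrt\delta\,t),\ \delta^{1/4}V(\sqrt\delta\,t))$ solves (3), and the rescaling leaves the product unchanged. It is therefore enough to solve (13) for small $\delta$.

Write $V=V_Z+B$. Then $E=E_Z-ZB^T$ and $E^TZ=-BZ^TZ$, so (13) becomes

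$$\dot Z=\Phi(Z,B):=\Sigma(E_Z-ZB^T)(V_Z+B),\qquad \delta\dot B=-BZ^TZ-\delta\,\Psi(Z,B).$$

Here $\Psi$ is the derivative of $Z\mapsto V_Z$ in the direction $\Phi(Z,B)$. The field $\Phi(\cdot,0)$ is that of (5), and $\Psi(Z_*,0)=0$.

Put $Z=\bar Z+y$, and let $\Phi_Z$ and $\Phi_B$ be the partial derivatives at $(\bar Z(t),0)$. The system reads

$$\begin{aligned}\dot y-\Phi_Zy-\Phi_BB&=\Phi(Z,B)-\Phi(\bar Z,0)-\Phi_Zy-\Phi_BB,\\ \delta\dot B+B\bar Z^T\bar Z&=B(\bar Z^T\bar Z-Z^TZ)-\delta\,\Psi(Z,B).\end{aligned}\tag{14}$$

By (F3), the Jacobian of (5) at $Z_*$ has real eigenvalues. Choose $\gamma$ so that none lies in $(-2\gamma,0)$ and $\bar Z-Z_*\in\mathcal X_0$.

We claim that the left side of (14) has a right inverse on $\mathcal X_0$ that is bounded uniformly for small $\delta$. We have $\bar Z^T\bar Z\succeq cI$ for some $c>0$ and all $t$. Solving the second equation with $B(0)=0$ therefore defines an operator of norm at most $1/(c-\delta\gamma)$.

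For the first equation, move $\Phi_BB$ to the right. On $[T,\infty)$ with $T$ large, $d/dt-\Phi_Z$ is a small perturbation of the constant-coefficient operator at $Z_*$. That operator has a bounded right inverse, given by the kernel $\Gamma$ above. A Neumann series gives a right inverse on $[T,\infty)$, and solving the linear equation backward extends it to $[0,T]$. This proves the claim.

The right side of (14) has norm $O(\delta)$ at $(y,B)=0$, and Lipschitz constant $O(\rho+\delta)$ on the ball of radius $\rho$. The contraction principle gives a solution with $\|y\|+\|B\|=O(\delta)$. It converges exponentially to $(Z_*,V_{Z_*})$, and its error stays within $O(\delta)$ of $E_{\bar Z(t)}$. ∎

## Appendix B. Proofs of Lemmas 10 and 11

*Proof of Lemma 10.* Let $A(t)$ be the given solution of (10), and put

$$\hat A(t)=A_*+(\Sigma\oplus\Sigma')\bar\Sigma^{-1}(A(t)-A_*).$$

For $\xi\in\mathcal K$, the vector $(\Sigma\oplus\Sigma')\xi-\bar\Sigma\xi$ lies in $\mathrm{col}\,Z$. So the columns of $\hat A(t)-A(t)$ lie in $\mathrm{col}\,Z$. This gives (11) and shows that $Z^+$ has full column rank. Since $(Y')^TY'=\Lambda^2I$, the new triple is a configuration.

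Regard $A_*$ as an $r'\times k$ matrix, and put $Z'=A_*\oplus I_k$. Then $\mathrm{col}\,Z'=\mathrm{col}\,S\oplus\mathbb R^k$ contains $\mathrm{col}\,Y'$, so $\Pi_{Z'}Y'=0$. The formula for $\nabla f_C$ now gives the following, for any old target and any diagonal rates.

> $(\ast)$ If $\tilde Z(t)$ solves the old reduced flow, then $\tilde Z(t)\oplus Z'$ solves the extended one.

Let $(\Sigma,Y_n,Z_n)$ be trapped configurations converging to $(\Sigma,Y,Z)$. We may assume that their errors have $[\kappa]$-norm below $\Lambda$. We make the rates positive in three steps.

*Step 1: rates $(0,I_k,0)$.* Use the target $Y^+$, and freeze the old units and the last $k$ units. Projecting out the frozen columns turns $Y^+(Y^+)^T$ into $G\oplus SS^T\oplus0$, which leaves $\mathcal K$ invariant. By (F1), the gradient with respect to the moving columns at $\hat A(t)$ is $\nabla f_C(A(t))$. By (10),

$$\tfrac{d}{dt}\hat A=-(\Sigma\oplus\Sigma')\nabla f_C(A).$$

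Hence $[Z,\hat A(t)]\oplus I_k$ solves the extended flow. It starts at $Z^+$ and converges exponentially to $Z\oplus Z'$.

*Step 2: rates $(0,I_k,I_k/n)$.* Use the target $Y_n\oplus Y'$, and freeze the old units at $Z_n$. This defines a vector field $F_n$ on the $2k$ new columns, and $F_n$ converges to the field of Step 1. By $(\ast)$, $Z'$ is an equilibrium of every $F_n$. By (F3), Lemma 7 applies with $K$ equal to this single point. We obtain $Z_n^+\to Z^+$ such that the flow with these rates takes $Z_n^+$ exponentially to $Z_n\oplus Z'$.

*Step 3: rates $(M_n/j,I_k,I_k/n)$.* Fix $n$, and let $Z_n(t)$ be a trapping trajectory from $Z_n$, with rates $M_n$. By $(\ast)$, $p_j(t)=Z_n(t/j)\oplus Z'$ solves the extended flow. Its speed tends to zero uniformly as $j\to\infty$. It stays in the compact set

$$K=\{Z_n(t)\oplus Z':0\le t\le\infty\}.$$

The vector fields converge to the one with the rates of Step 2. By (F3), the remaining hypothesis of Lemma 7 is that the Hessian with respect to the $2k$ new columns has a constant number of positive eigenvalues on $K$.

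Fix a point of $K$, and let $E$ be its old error. By Lemma 8, $\|E\|_2\le\|E\|_{[\kappa]}<\Lambda$. By (F1), the inertia of this Hessian is that of (6), up to zero eigenvalues, for the operator $EE^T\oplus Y'(Y')^T$ on the orthogonal complement of the old units. On $\mathrm{col}\,Z'$, this operator has the eigenvalues $\Lambda^2$ and $0$, each $k$ times. Its other $r-h+r'-k$ eigenvalues lie in $[0,\Lambda^2)$. So exactly $k(r-h+r'-k)$ coefficients in (6) are positive, at every point of $K$.

Lemma 7 now gives initial points arbitrarily close to $Z_n^+$ whose trajectories, under strictly positive rates, converge exponentially to $Z_n(\infty)\oplus Z'$. The error there has Frobenius norm $\sigma$, so these points are trapped. Letting $j\to\infty$ and then $n\to\infty$ shows that $(\Sigma^+,Y^+,Z^+)$ is nearly trapped. ∎

The proof of Lemma 11 uses two standard theorems.

- **Persistence** (Hirsch, Pugh and Shub, 1977, Theorem 4.1). Let $\mathcal N$ be a compact manifold without boundary that consists of equilibria of a smooth vector field. Suppose that at each of its points the linearization has exactly $\dim\mathcal N$ eigenvalues on the imaginary axis. Then every $C^1$-close vector field has a compact invariant $C^1$ manifold that is $C^1$-close to $\mathcal N$. This manifold contains every complete orbit that stays in a fixed neighborhood of $\mathcal N$.
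- **Avoidance** (Lee et al., 2019, Theorem 2). For a $C^1$ diffeomorphism of a manifold, the points that converge to a fixed point having an eigenvalue of modulus greater than one form a null set.

*Proof of Lemma 11.* For small $\delta\ge0$, consider (10) with $(1+\delta)S$ in place of $S$, and call the corresponding operator $C_\delta$. Since $A^T\nabla f_{C_\delta}(A)=0$, the flow preserves the compact manifold

$$\mathcal M=\{A\in\mathcal K^k:A^T\bar\Sigma^{-1}A=I_k\}.$$

On $\mathcal M$, it is the gradient flow of $f_{C_\delta}$ for the metric $\mathrm{tr}(\Theta^T\bar\Sigma^{-1}\Theta)$. The map $A\mapsto\mathrm{col}\,A$ is a submersion from $\mathcal M$ onto the Grassmannian. By (F2), $f_{C_\delta}$ is therefore Morse–Bott on $\mathcal M$. It satisfies the Łojasiewicz inequality with exponent $1/2$, so every trajectory converges exponentially to an equilibrium.

The operator $C_0$ has $k$ distinct positive eigenvalues. Each has a two-dimensional eigenspace, spanned by an *old* vector in $\mathcal B$ and a *new* vector in $\mathrm{col}\,S$. Let $\mathcal N$ be the set of $A\in\mathcal M$ whose column space is spanned by one vector from each of these $k$ planes. At $\delta=0$, this is a compact manifold of equilibria. By (6), the linearization is nonsingular in the normal directions and has exactly $k-1$ positive eigenvalues.

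For small $\delta>0$, persistence gives an invariant manifold $\mathcal N_\delta$ that contains all equilibria near $\mathcal N$. By (F2), these equilibria are the points of $\mathcal N$ that select either the old or the new vector in each plane. The new vector now has the larger eigenvalue. By (6), at an equilibrium that selects at least one old vector, the linearization has at least $k$ positive eigenvalues.

This linearization is self-adjoint for the metric and preserves the tangent space of $\mathcal N_\delta$. On the orthogonal complement of that space, it is close to the normal linearization at $\delta=0$, so it has exactly $k-1$ positive eigenvalues there. Hence it has a positive eigenvalue tangent to $\mathcal N_\delta$.

Apply avoidance to the time-one map on $\mathcal N_\delta$. Almost every point of $\mathcal N_\delta$ converges to an equilibrium that selects only new vectors, that is, to a basis of $\mathrm{col}\,S$. Such starting points are dense in $\mathcal N_\delta$. In particular, they accumulate at the equilibria that select only old vectors, which are bases of $G\mathcal B$.

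Choose $\delta_n\to0$ and such starting points $A_{0,n}$, each within $1/n$ of a basis of $G\mathcal B$ in $\mathcal M$. Let $A_{*,n}$ be the limits of their trajectories. Lemma 10 gives a nearly trapped configuration for each $n$. Since $\mathcal M$ is compact, we may assume that $A_{0,n}\to A_0$ and $A_{*,n}\to A_*$, with $\mathrm{col}\,A_0=G\mathcal B$. By the formulas in Lemma 10, the configurations converge to a configuration that satisfies (11). As a limit of nearly trapped configurations, it is nearly trapped. ∎
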